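\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,xspace}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\redqueen}{\textsc{RedQueen}\xspace}
\newcommand{\wq}{\textsc{WhiteQueen}\xspace}
\newcommand{\seed}{\textnormal{\textsc{Seed}}\xspace}
\newcommand{\probe}{\textnormal{\textsc{Probe}}\xspace}
\newcommand{\xhdr}[1]{\medskip\noindent{\bf #1.}}

\title{Exactly Optimal Broadcasting with Quadratic Posting Cost:\\ A Perfect Simulation Point of View}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
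\maketitle

\begin{abstract}
\noindent A user who wants to be seen by her followers must trade her position in their feeds against how often she posts. Zarezade et al.\ cast this \emph{when-to-post} problem as the control of a posting intensity $u$ at cost $qu^2/2$ and, for quadratic losses and exponential Hawkes feeds, proposed an intensity that is linear in her ranks. Can one attain the optimum for any number of followers, general feeds and general losses?

We show that one can, exactly, provided that the feeds can be simulated and do not react to the user, and that the loss depends only on her latest post and is no larger when that post is more recent. For a loss bounded by $\Lambda$, horizon $T$ and no terminal penalty, our online algorithm posts with exactly the optimal intensity using at most $(1+T\sqrt{2\Lambda/q})^2$ simulations and loss queries in expectation, whatever the dimension of the feeds. When $T\sqrt{2\Lambda/q}\ge8$, this number of queries is optimal up to a constant factor among algorithms that treat the loss as a black box. The method extends to terminal penalties and to losses with a martingale envelope. In particular, it solves the original quadratic problem for stable multidimensional Hawkes feeds with bounded kernels, in an expected polynomial number of real arithmetic operations. On that problem, with $n$ followers, the linear rule can cost $\sqrt n/4$ times the optimum.
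\end{abstract}

\section{Introduction}
A post in a social network sinks in each follower's feed as other stories arrive. Its author, the \emph{broadcaster}, can return to the top by posting again, but she cannot post all the time, and one post goes to all her followers at once.

Zarezade et al.~\cite{steering,redqueen} turned this trade-off into a stochastic control problem. The broadcaster chooses a posting intensity $u(t)$. Per unit of time, she pays $qu^2(t)/2$ for posting and $s(t)r^2(t)/2$ for her rank $r(t)$, and at the end she pays a quadratic penalty. Their when-to-post theorem gives $\sqrt{s(t)/q}\,r(t)$ as the optimal intensity for one follower whose feed is a Hawkes process with an exponential kernel, and their algorithm \redqueen sums this expression over followers. They leave open other losses, such as top-$k$ visibility, other rankings, and feeds that are coupled through the network.

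In fact, their formula does not settle the quadratic problem either. For one follower and constant $s$, it is optimal under a particular linear penalty, but it need not be under the stated quadratic one. For $n$ followers, it can lose a factor $\sqrt n/4$ (Proposition~\ref{prop:linear}). The optimum solves a Hamilton-Jacobi-Bellman (HJB) equation in $2n$ state variables, and in infinitely many if the kernels are general.

In this paper, we design an online algorithm, \wq, that posts with exactly the optimal intensity without ever computing it. We keep the quadratic posting cost and the assumption that the feeds do not react to the broadcaster. We allow any number of followers, any feed dynamics that can be simulated, and any bounded loss and penalty that are nonincreasing functions of the time of her latest post. Unbounded losses are allowed if they have a martingale envelope and the feeds can be simulated under the associated change of measure. For a given bound on the losses, the expected number of simulations is quadratic in the horizon (Theorem~\ref{thm:main}). For quadratic losses and stable Hawkes feeds with bounded kernels, we construct an envelope and obtain expected polynomial time in real arithmetic (Theorem~\ref{thm:hawkes}). Two ideas make this possible:
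\begin{itemize}
\item[I.] We pay the broadcaster a subsidy per post and lower it continuously to zero. Two suitably coupled broadcasters, who differ only in the time of their latest post, go on to make numbers of posts that differ by zero or one. Hence the derivative of the optimal intensity with respect to the subsidy is a probability, and one simulation produces a coin with that probability.
\item[II.] The simulation at one subsidy needs coins only at larger subsidies, and it can stop as soon as the subsidy makes both broadcasters post together. The resulting recursion has no bias, and its expected size is polynomial in the horizon.
\end{itemize}
Finally, for bounded losses accessed as a black box, we prove that the trade-off between queries and excess cost achieved by \wq is optimal up to a constant factor, over the range given in Theorem~\ref{thm:lower}. Our results are theoretical, and we report no experiments.

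\subsection{Related Work}
The relevant literature concerns the when-to-post problem, planning with a simulator, and exact simulation.

The when-to-post problem was studied empirically by Spasojevic et al.~\cite{spasojevic}. Karimi et al.~\cite{karimi} optimized top-$k$ visibility over intensities fixed in advance. The closest work is~\cite{steering,redqueen}, from which we take the model and the relation between the optimal intensity and a difference of costs-to-go. Upadhyay et al.~\cite{tpprl} later allowed general feeds and rewards by training a neural policy, without a guarantee of global optimality. For controlled Hawkes processes with general kernels, Bielecki et al.~\cite{bielecki} prove that Markovian approximations converge, and they treat those by reinforcement learning. With a fixed price per post and adversarial feeds, the problem resembles TCP acknowledgment~\cite{dooly,bhore}, where one seeks competitive ratios instead. We know of no earlier polynomial-time algorithm that attains the optimum of the problem in~\cite{steering} for many followers.

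Planning with a simulator avoids enumerating states, but the general guarantees are approximate. Sparse sampling~\cite{kearns} is exponential in the horizon. Multilevel methods~\cite{mlp,beck} and regularized planning~\cite{grill} are polynomial in the inverse accuracy for a fixed horizon or discount, and the optimal stopping method of~\cite{goldberg} is polynomial in the horizon for a fixed accuracy. For general discounted problems, the cost is a power of the effective horizon whose exponent grows with the smaller of the horizon and the dimension~\cite{onestate}. We avoid this growth by using the monotone structure of our problem.

Representing a nonlinear equation by a branching process goes back at least to McKean~\cite{mckean}; the general numerical versions need a short horizon or a small nonlinearity~\cite{branching}. Our subroutine \seed is of this kind, and we use it only at a subsidy large enough to make it subcritical. Flipping a coin without computing its bias is the idea of Bernoulli factories~\cite{keane}, and producing an exponential factor with a Poisson process is standard in exact simulation~\cite{beskos}. Varying a subsidy or a penalty is familiar from restless bandits~\cite{whittle} and random matching~\cite{wastlund}. Our backward scan is a form of greedy interval scheduling, and our change of measure is Doob's transform. What is new is the recursion over subsidies and its analysis.

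\section{Preliminaries}
We first recall two facts about point processes and then describe feeds and posting policies. All functions, processes and kernels are assumed jointly measurable.

\subsection{Temporal Point Processes}
A simple counting process $N$ has intensity $u$ in a filtration if $N(t)-\int_0^tu(v)\,dv$ is a local martingale. In that case~\cite{bremaud},
\begin{equation}\label{eq:comp}
\EE\int H\,dN=\EE\int H(t)u(t)\,dt
\end{equation}
for every predictable $H$ with $\EE\int|H|u\,dt<\infty$. For a Poisson process $\Pi$ with nonatomic mean measure $\rho$, the Mecke formula~\cite[Theorem 4.1]{last} states that, for $f\ge0$,
\begin{equation}\label{eq:mecke}
\EE\sum_{z\in\Pi}f(z,\Pi\setminus\{z\})=\int\EE f(z,\Pi)\,\rho(dz).
\end{equation}

\subsection{Representation of Feeds and Posts}
We describe all the feeds together by a Markov process $(X_t)_{0\le t\le T}$ on a standard Borel space, with a given initial state. A state $x$ includes its time $t(x)$. We write $\PP_x$ and $\EE_x$ for the law of the continuation from $x$ and its expectation. The state may be the whole history, so the feeds may be correlated and have arbitrary memory. A \emph{clock of rate $g$} along a path is a point process that, given the path, is Poisson with intensity $g(X_v)$ at time $v$.

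A \emph{policy} consists of a filtration $(\mathcal G_t)$ to which $X$ is adapted, an adapted simple counting process $N$ of posts on $(0,T]$, and a progressive process $u\ge0$, such that:
\begin{itemize}
\item[(P1)] given $\mathcal G_t$, the continuation of $X$ has law $\PP_{X_t}$;
\item[(P2)] $N$ has intensity $u$ in the filtration $\mathcal G_t\vee\sigma(X_v:v\le T)$.
\end{itemize}
By (P1), the broadcaster neither foresees nor influences the feeds. By (P2), she draws her posts with her own randomness, which excludes posting at the very instant a story arrives, as in~\cite{steering}. Feedback rules and randomized rules are both included. We let $\tau(t)$ be the time of her latest post, with $\tau(t)=a_0:=-1$ before the first one.

\section{When-to-post with General Feeds and Losses}
In this section, we specify the losses, state the control problem, and derive an algorithm that solves it.

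\subsection{Visibility Losses}
In state $x$, a broadcaster whose latest post was at time $a\in[a_0,t(x)]$ incurs loss at rate $\ell(x,a)$. At time $T$ she pays a penalty $\phi(x,a)$. Throughout the paper, we assume that
\begin{equation}\label{eq:mono}
\ell(x,\cdot)\text{ and }\phi(x,\cdot)\text{ are nonincreasing, right-continuous, and zero at }a=t(x).
\end{equation}
The last condition is a normalization: subtracting the value at $a=t(x)$ changes the cost of every policy by the same amount.

For example, let $M_j(t)$ count the stories by others that reach follower $j\in\{1,\dots,n\}$ during $(0,t]$, and let $r_j^0$ be the initial rank. In a reverse chronological feed, the rank is
\[
r_j(t,a)=r_j^0\,\II(a<0)+M_j(t)-M_j(\max\{a,0\}).
\]
With significance functions $s_j(t)\ge0$, the choice in~\cite{steering} is
\begin{equation}\label{eq:quad}
\ell=\frac12\sum_js_j(t)\,r_j^2(t,a),\qquad\phi=\frac12\sum_jr_j^2(T,a).
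\end{equation}
Eq.~\ref{eq:mono} also covers the top-$k$ loss $\sum_js_j(t)\II(r_j\ge k)$ and the worst rank $\max_jr_j$. Moreover, it covers any ranking in which the broadcaster's position is a right-continuous nonincreasing function of $a$, given $x$.

\subsection{Problem Formulation}
Given $q>0$, we seek a policy that minimizes
\begin{equation}\label{eq:cost}
J(u)=\EE\Big[\phi(X_T,\tau(T))+\int_0^T\Big(\ell(X_t,\tau(t))+\frac q2u^2(t)\Big)dt\Big].
\end{equation}
We denote the infimum by $J^*$ and measure the size of the losses as follows.

\begin{definition}
An \emph{envelope} is a function $\Theta(x)>0$ such that, for all states $x$ and all $a$,
\[
\Theta(x)=\EE_x\Theta(X_T),\qquad\EE_x\Theta^4(X_T)<\infty,\qquad\ell(x,a)\le\frac q2\Theta^2(x),\qquad\phi(x,a)\le\frac q2\Theta(x).
\]
Its size is $\bar\Theta=(\EE\,\Theta^2(X_T))^{1/2}$. The \emph{tilted law} is given by $d\tP_x=(\Theta(X_T)/\Theta(x))\,d\PP_x$.
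\end{definition}

If $\ell\le\Lambda$ and $\phi\le\Phi$, with $\Lambda+\Phi>0$, we may take the constant
\begin{equation}\label{eq:const}
\Theta=\max\{\sqrt{2\Lambda/q},\;2\Phi/q\},
\end{equation}
and then the tilted law is the original one. In general, $\Theta(X_t)$ is a martingale. Hence, for $F\ge0$ determined by the path up to time $v$,
\begin{equation}\label{eq:tilt}
\Theta(x)\,\tE_x[F]=\EE_x[\Theta(X_v)F].
\end{equation}
If $H\ge0$ is determined by the path from $v$ on, then $\Theta(x)\tE_x[FH]=\EE_x[F\,\Theta(X_v)\tE_{X_v}H]$. By Eq.~\ref{eq:tilt}, $X$ is therefore also Markov under the tilted laws.

From now on, an envelope is given. We assume that the algorithm can evaluate $\Theta$, simulate $\tP_x$ along with clocks of rate proportional to $\Theta$, and \emph{query} a state $x$ to obtain the curve $\ell(x,\cdot)$ or $\phi(x,\cdot)$.

\subsection{Stochastic Optimal Control Algorithm}
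Replacing $(\ell,\phi,q)$ by $(\ell/q,\phi/q,1)$ divides $J$ by $q$ and changes neither the envelope nor the algorithm. \emph{In Lemmas~\ref{lem:verify} to~\ref{lem:cont} and their proofs, we take $q=1$.}

\xhdr{The optimality equation}
For a function $g(x,a)$ with $0\le g\le\frac32\Theta$, and with $t=t(x)$, define
\begin{equation}\label{eq:W}
W[g](x,a)=\EE_x\Big[\phi(X_T,a)+\int_t^T\Big(\ell(X_v,a)-\frac12g^2(X_v,a)\Big)dv\Big].
\end{equation}
The following is an integrated form of the HJB equation, which needs no smoothness (proven in Appendix~\ref{app:verify}).

\begin{lemma}\label{lem:verify}
Suppose that $0\le h\le\frac32\Theta$ and $h(x,a)=W[h](x,a)-W[h](x,t(x))$ for all $x$ and $a$. Then every policy satisfies
\[
J(u)=W[h](X_0,a_0)+\frac12\,\EE\int_0^T\big(u(t)-h(X_t,\tau(t-))\big)^2dt.
\]
\end{lemma}

\xhdr{Posting by reminders}
A \emph{reminder} is a pair $(v,\sigma)$ of a time $v$ and a \emph{date} $\sigma\in[a_0,v]$. A broadcaster \emph{follows} it by posting at time $v$ if and only if her latest post is strictly older than $\sigma$. A reminder with date $a_0$ has no effect.

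Dates are produced by two recursive procedures, \seed and \probe (Algorithms~\ref{alg:seed} and~\ref{alg:probe}). For $\mu\in[0,1]$, the \emph{reminders of level $\mu$} along a path come from two independent clocks:
\begin{itemize}
\item[1.] at each tick $v$ of a clock of rate $\Theta/2$, the date is $\seed(X_v)$;
\item[2.] at each tick $v$ of a clock of rate $(1-\mu)\Theta$, the date is $\probe(\nu,X_v)$, with a fresh $\nu$ uniform on $(\mu,1)$.
\end{itemize}
Every call uses fresh randomness, including its own simulated path.

For $\varepsilon\in[0,1]$, \emph{the algorithm $\wq(\varepsilon)$ generates the reminders of level $\varepsilon$ along the real feeds and follows them.} It is online, since a call at time $v$ receives only $X_v$. Like Carroll's White Queen, it remembers the future and works backwards.

\begin{algorithm}[t]
\caption{$\seed(x)$, with $t=t(x)$}\label{alg:seed}
\begin{algorithmic}[1]
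\STATE Simulate $X\sim\tP_x$. Let $\zeta$ be the first tick of a clock of rate $\Theta$, or $T$ if there is none.
\STATE Draw $U$ uniformly from $(0,1)$.
\STATE If $\zeta<T$, set $\sigma\gets\min\{a:\ell(X_\zeta,a)\le Uq\Theta^2(X_\zeta)/2\}$.
\STATE If $\zeta=T$, set $\sigma\gets\min\{a:\phi(X_T,a)\le Uq\Theta(X_T)/2\}$.
\STATE At every tick $v\in(t,\zeta)$ of an independent clock of rate $\Theta/2$, draw $\sigma'\gets\seed(X_v)$. The tick \emph{objects} if $\sigma'>\sigma$. If $\sigma'=\sigma$, it objects with probability $1/2$, independently.
\STATE Return $\sigma$ if $\sigma\le t$ and no tick objects. Otherwise, return $a_0$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\probe(\mu,x)$, with $0<\mu<1$ and $t=t(x)$}\label{alg:probe}
\begin{algorithmic}[1]
\STATE Simulate $X\sim\tP_x$. Let $\zeta$ be the first tick of a clock of rate $\mu\Theta$, or $T$ if there is none.
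\STATE With independent clocks, generate the reminders $(v_1,\sigma_1),\dots,(v_k,\sigma_k)$ of level $\mu$ in $(t,\zeta)$, in time order.
\STATE Set $\sigma\gets a_0$.
\STATE For $i=k,\dots,1$: if $\sigma>v_i$, set $\sigma\gets\sigma_i$; otherwise, set $\sigma\gets\max\{\sigma,\sigma_i\}$.
\STATE Return $\sigma$ if $\sigma\le t$. Otherwise, return $a_0$.
\end{algorithmic}
\end{algorithm}

We first bound the size of the recursion (proven in Appendix~\ref{app:size}). The weight $Z$ will later account for the work done in a call; $Z=1$ counts the calls.

\begin{lemma}\label{lem:size}
Every call terminates almost surely. Let $Z\ge0$ be a function of $X_T$, give a call at state $x$ the weight $\tE_xZ$, and let $A_t=\int_t^T\Theta(X_v)\,dv$. Then the expected total weight of all calls made by $\wq(\varepsilon)$, nested ones included, is at most
\[
2\int_0^T\EE\big[Z\,\Theta(X_T)\min\{1+A_t,\,1/\varepsilon\}\big]dt,\qquad\text{where }1/0=\infty.
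\]
\end{lemma}

\xhdr{Lowering the subsidy}
Let $p_*(x,a)$ and $p_\mu(x,a)$ be the probabilities that $\seed(x)$ and $\probe(\mu,x)$ return a date larger than $a$. A broadcaster who follows the reminders of level $\mu$ posts with intensity $h_\mu(X_t,\tau(t-))$, where
\begin{equation}\label{eq:h}
h_\mu(x,a)=\Theta(x)\Big(\frac12p_*(x,a)+\int_\mu^1p_\nu(x,a)\,d\nu\Big).
\end{equation}
Put $g_\mu=h_\mu+\mu\Theta$, so that $0\le g_\mu\le\frac32\Theta$. We will show that, for all $x$ and $a$,
\begin{equation}\label{eq:hjb}
h_\mu(x,a)=W[g_\mu](x,a)-W[g_\mu](x,t(x)).
\end{equation}
This is the HJB equation of the problem in which each post earns a subsidy $\mu\Theta$. At $\mu=0$, it is the hypothesis of Lemma~\ref{lem:verify}. The procedure \seed takes care of the other end (proven in Appendix~\ref{app:seed}):

\begin{lemma}\label{lem:seed}
Eq.~\ref{eq:hjb} holds for $\mu=1$.
\end{lemma}

The derivative of a cost-to-go with respect to the subsidy should be minus an expected number of posts. The scan in \probe computes the relevant difference of post counts, for all $a$ at once (proven in Appendix~\ref{app:scan}):

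\begin{lemma}\label{lem:scan}
Fix finitely many reminders at distinct times after $t$. For $a\le t$, let $N_t(a)$ be the number of posts made by a broadcaster who starts with latest post $a$ and follows them. If lines 3--5 of \probe return $\sigma$ on this list, then $N_t(a)-N_t(t)=\II(a<\sigma)$.
\end{lemma}

This lets us carry Eq.~\ref{eq:hjb} down from $\mu=1$ (proven in Appendix~\ref{app:cont}):

\begin{lemma}\label{lem:cont}
Eq.~\ref{eq:hjb} holds for every $\mu\in[0,1]$.
\end{lemma}

Our main result follows, for any $q>0$.

\begin{theorem}\label{thm:main}
Consider the problem in Eq.~\ref{eq:cost}, with losses that satisfy Eq.~\ref{eq:mono} and have an envelope of size $\bar\Theta$.
\begin{itemize}
\item[(i)] The optimal intensity is $u^*(t)=h_0(X_t,\tau(t-))$, and $\wq(0)$ posts with exactly this intensity. It is unique up to null sets, since every policy satisfies
\[
J(u)-J^*=\frac q2\,\EE\int_0^T\big(u(t)-h_0(X_t,\tau(t-))\big)^2dt.
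\]
\item[(ii)] Over the whole horizon, $\wq(0)$ makes at most $2\bar\Theta T+(\bar\Theta T)^2$ calls in expectation.
\item[(iii)] For $0<\varepsilon\le1$, $\wq(\varepsilon)$ costs at most $J^*+q\varepsilon^2\bar\Theta^2T/2$ and makes at most $2\bar\Theta T/\varepsilon$ calls in expectation.
\end{itemize}
Nested calls are counted. Each call simulates one continuation under the tilted law and makes at most one query.
\end{theorem}

\begin{proof}
Let $\mathcal G_t$ be generated by the real feeds and the reminders issued up to time $t$. These reminders depend only on the feeds up to $t$ and on independent randomness, which gives (P1). Given the whole real path, they form a marked Poisson process. This gives (P2), with intensity $h_\varepsilon(X_t,\tau(t-))$. Lemmas~\ref{lem:verify} and~\ref{lem:cont} now yield (i).

Since $\Theta(X_t)$ is a martingale, $\EE\,\Theta(X_T)\le\bar\Theta$ and $\EE[\Theta(X_T)\Theta(X_v)]=\EE\,\Theta^2(X_v)\le\bar\Theta^2$. Thus Lemma~\ref{lem:size} with $Z=1$ bounds the expected number of calls both by $2\int_0^T(\bar\Theta+(T-t)\bar\Theta^2)\,dt$ and by $2\bar\Theta T/\varepsilon$. The cost bound in (iii) follows from (i) and $0\le h_0-h_\varepsilon\le\varepsilon\Theta$.
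\end{proof}

For bounded losses, Eq.~\ref{eq:const} shows that the ordinary simulator suffices and that the number of calls depends on the instance only through $\Lambda$, $\Phi$, $q$ and $T$. For instance, let the loss be the fraction of followers for whom the broadcaster is outside the top $k$, with no penalty. Then $(1+T\sqrt{2/q})^2$ calls suffice in expectation, for every $n$, every $k$ and every law of the feeds.

\xhdr{Quadratic losses and Hawkes feeds}
Let $d$ other users post according to a Hawkes process~\cite{hawkes} $S=(S_1,\dots,S_d)$ with intensity
\[
\gamma(t)=\gamma_0(t)+\int_{(0,t)}K(t-v)\,dS(v),
\]
where $\gamma_0$ and $K$ are nonnegative and bounded. Each feed $M_j$ is the sum of some subset of the $S_i$. The process is \emph{stable} if the matrix $\Gamma=\int_0^\infty K$ is finite and has spectral radius below one. The mean cascade sizes $\beta_i$ are then the column sums of $(I-\Gamma)^{-1}$, and we let $\beta=\max_i\beta_i$.

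The feed model of~\cite{steering} is the case $M=S$ and $K(t)=\mathrm{diag}(\alpha_i)e^{-\omega t}$, which is stable when every $\alpha_i<\omega$. Here we also allow overlapping feeds, mutual excitation and power-law kernels. Let $B\ge1$ bound the initial ranks, the functions $s_j$, and the entries of $\gamma_0$ and $K$. The next theorem is proven in Appendix~\ref{app:hawkes}.

\begin{theorem}\label{thm:hawkes}
For the quadratic loss and penalty in Eq.~\ref{eq:quad} and stable Hawkes feeds as above, there is an explicit envelope with which $\wq(0)$ is exactly optimal and takes expected time polynomial in $n,d,T,B,\beta$ and $1/q$. Here we charge unit time for a real arithmetic operation, a uniform or exponential random variable, and an evaluation of $s_j$, of an entry of $\gamma_0$ or $K$, or of the integral of such an entry over an interval.
\end{theorem}

\section{Comparison with Other Algorithms}
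We now compare \wq with the linear rule of \redqueen and with all black-box algorithms.

\subsection{The Linear Rule}
The cost-to-go proposed in~\cite{steering} is affine in the rank, so it cannot equal the quadratic penalty at the final time. The next proposition gives a setting in which the resulting rule is nevertheless exact, and shows how much it can lose otherwise (proven in Appendix~\ref{app:linear}).

\begin{proposition}\label{prop:linear}
Consider the loss $\ell$ in Eq.~\ref{eq:quad} and the rule $u=\sum_j\sqrt{s_j/q}\,r_j$.
\begin{itemize}
\item[(i)] For one follower, constant $s$ and the penalty $\phi=\sqrt{sq}\,r$, the rule is optimal for every feed for which an envelope exists.
\item[(ii)] With the penalty in Eq.~\ref{eq:quad}, the rule can be suboptimal for $n=1$. For every $n$, there is an instance on which it costs at least $(\sqrt n/4)J^*$.
\end{itemize}
\end{proposition}

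\subsection{Black-box Algorithms}
A \emph{black-box algorithm} knows $T$, $q$, the law of the feeds and a constant envelope $\Theta$, but learns about the loss only through queries. It may query any states, adaptively and at random. Its posts must form a policy on every instance. The following bound is proven in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $m$ be an integer with $1\le m\le\Theta T/8$. Suppose that a black-box algorithm costs at most $J^*+qm^2/(200T)$ on every instance with constant envelope $\Theta$. Then, on some instance, it makes at least $(\Theta T)^2/(25600\,m)$ queries in expectation. This holds even for one follower, a deterministic feed, the top-$1$ loss and no penalty.
\end{theorem}

By Theorem~\ref{thm:main}(iii) with $\varepsilon=m/(10\Theta T)$, \wq meets this cost guarantee with at most $20(\Theta T)^2/m$ queries in expectation. Thus the bounds match up to a constant factor for every such $m$. Taking $m=1$ shows that the quadratic growth in Theorem~\ref{thm:main}(ii) is necessary for exact black-box algorithms.

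\section{Conclusions}
We showed that the when-to-post problem with quadratic posting cost can be solved exactly by simulation, for any number of followers and any loss that is monotone in the time of the latest post and has an envelope. For bounded black-box losses and $\Theta T\ge8$, the number of queries is optimal up to a constant. For quadratic losses and stable Hawkes feeds with bounded kernels, the expected time is polynomial in real arithmetic.

Several questions remain. Unlike \redqueen, our algorithm needs a model of the feeds, and we have not studied errors in that model or the delay caused by computation. Our coupling requires that the feeds do not react to the broadcaster, so it does not apply to the activity maximization problem of~\cite{steering}. It would also be interesting to treat other convex posting costs, and losses that depend on several past posts.

\appendix

\section{Proof of Lemma~\ref{lem:verify}}\label{app:verify}
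Since $\EE\int_0^T\Theta^2(X_t)\,dt<\infty$, both sides are infinite if $\EE\int u^2dt=\infty$. Assume otherwise, so that $\EE N(T)<\infty$. For $a\le t$, put
\[
F_t(a)=\phi(X_T,a)+\int_t^T\big(\ell-\tfrac12h^2\big)(X_v,a)\,dv.
\]
Telescoping over the posts gives, on every path,
\[
\phi(X_T,\tau(T))+\int_0^T\big(\ell-\tfrac12h^2\big)(X_t,\tau(t))\,dt=F_0(a_0)+\int_0^T\big(F_t(t)-F_t(\tau(t-))\big)\,dN(t).
\]
The last integrand is predictable in the filtration of (P2). Also, $|F_t(a)|\le\Theta(X_T)+2\int_0^T\Theta^2(X_v)\,dv$, which is square integrable by the fourth moment assumption. By Cauchy--Schwarz, Eq.~\ref{eq:comp} applies, and we may replace $dN(t)$ by $u(t)\,dt$ in expectation. By (P1) and the hypothesis,
\[
\EE\big[F_t(t)-F_t(\tau(t-))\mid\mathcal G_t\big]=-h(X_t,\tau(t-)).
\]
Since $\tau(t)=\tau(t-)$ for almost all $t$, we obtain $J(u)=W[h](X_0,a_0)+\EE\int_0^T(\frac12h^2-uh+\frac12u^2)\,dt$, with $h$ evaluated at $(X_t,\tau(t-))$. \qed

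\section{Proof of Lemma~\ref{lem:size}}\label{app:size}
For $\mu\in[0,1]$ and $A\ge0$, define
\[
\psi_\mu(A)=e^{-\mu A}+\int_0^Ae^{-\mu y}dy=1+(1-\mu)\int_0^Ae^{-\mu y}dy.
\]
Then $\psi_1=1$ and $1\le\psi_\mu(A)\le\min\{1+A,1/\mu\}$. Moreover,
\begin{equation}\label{eq:conv}
\int_0^Ae^{-\mu y}\psi_\mu(A-y)\,dy=Ae^{-\mu A}+\int_0^Aye^{-\mu y}dy=-\partial_\mu\psi_\mu(A).
\end{equation}

The children of a call do not depend on any returned date, so the tree of calls is well defined even before we know that it is finite. Let $C_*^k(x)$ and $C_\mu^k(x)$ be the expected weights of the first $k$ generations of the trees of $\seed(x)$ and $\probe(\mu,x)$. Put $D_\mu^k=\frac12C_*^k+\int_\mu^1C_\nu^k\,d\nu$. With $t=t(x)$, the algorithms give
\begin{align*}
C_*^{k+1}(x)&=\tE_x\Big[Z+\int_t^T\tfrac12\Theta(X_v)e^{-(A_t-A_v)}C_*^k(X_v)\,dv\Big],\\
C_\mu^{k+1}(x)&=\tE_x\Big[Z+\int_t^T\Theta(X_v)e^{-\mu(A_t-A_v)}D_\mu^k(X_v)\,dv\Big].
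\end{align*}
We claim that
\begin{equation}\label{eq:ind}
C_*^k(x)\le2\tE_xZ,\qquad D_\mu^k(x)\le(2-\mu)\,\tE_x[Z\psi_\mu(A_t)].
\end{equation}
For $k=0$, the left sides vanish. Assume the claim for $k$. Use the Markov property, substitute $y=A_t-A_v$, and apply Eq.~\ref{eq:conv}. This gives
\[
C_*^{k+1}(x)\le\tE_x\Big[Z\Big(1+\int_0^{A_t}e^{-y}dy\Big)\Big]\le2\tE_xZ,\qquad C_\nu^{k+1}(x)\le\tE_x\big[Z\big(1-(2-\nu)\partial_\nu\psi_\nu(A_t)\big)\big].
\]
Since $\psi_\nu\ge1$, we have $1-(2-\nu)\partial_\nu\psi_\nu\le-\partial_\nu\big((2-\nu)\psi_\nu\big)$. The right side integrates over $(\mu,1)$ to $(2-\mu)\psi_\mu-1$. Adding $\frac12C_*^{k+1}\le\tE_xZ$ proves Eq.~\ref{eq:ind} for $k+1$.

Let $k\to\infty$. Eq.~\ref{eq:conv} gives $-\partial_\nu\psi_\nu\le\nu^{-2}$. Taking $Z=1$, we see that every tree has finite expected size, so every call terminates. The expected total weight for $\wq(\varepsilon)$ is
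\[
\int_0^T\EE\big[\Theta(X_t)D_\varepsilon^\infty(X_t)\big]dt\le2\int_0^T\EE\big[\Theta(X_t)\tE_{X_t}[Z\psi_\varepsilon(A_t)]\big]dt=2\int_0^T\EE\big[\Theta(X_T)Z\psi_\varepsilon(A_t)\big]dt.
\]
The bound on $\psi_\varepsilon$ completes the proof. \qed

\section{Proof of Lemma~\ref{lem:seed}}\label{app:seed}
Let $\eta_x$ be $\Theta(x)/2$ times the law of $\seed(x)$, restricted to $(a_0,t(x)]$. Then $h_1(x,a)=\eta_x((a,t(x)])$, so $\eta_x$ is the Stieltjes measure of $-g_1(x,\cdot)$. Define
\[
\bar g(x,\sigma)=\tfrac12\big(g_1(x,\sigma-)+g_1(x,\sigma)\big),\qquad e_{w,v}(\sigma)=\exp\Big(-\int_w^v\bar g(X_y,\sigma)\,dy\Big).
\]
Stieltjes integration by parts gives, for $a\le b\le t(x)$,
\begin{equation}\label{eq:parts}
\int_{(a,b]}\bar g(x,\sigma)\,\eta_x(d\sigma)=\tfrac12g_1^2(x,a)-\tfrac12g_1^2(x,b).
\end{equation}
By Eq.~\ref{eq:mono}, each path defines a nonnegative measure
\[
L(dv,d\sigma)=dv\,\big(-d_\sigma\ell(X_v,\sigma)\big)+\delta_T(dv)\,\big(-d_\sigma\phi(X_T,\sigma)\big).
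\]

Consider $\seed(x)$, write $t=t(x)$, and condition on the simulated path. The time $\zeta$ has density $\Theta(X_v)e^{-(A_t-A_v)}$ on $(t,T)$ and mass $e^{-A_t}$ at $T$. By lines 2--4, on the event $\sigma>a_0$ the pair $(\zeta,\sigma)$ therefore has law
\[
\frac2{\Theta(X_v)}\,e^{-(A_t-A_v)}\,L(dv,d\sigma).
\]
Given this pair with $\sigma\in(a_0,t]$, objections arrive as a Poisson process whose intensity at time $w$ is
\[
\tfrac12\big(h_1(X_w,\sigma-)+h_1(X_w,\sigma)\big)=\bar g(X_w,\sigma)-\Theta(X_w).
\]
Multiply by the probability of no objection, average over the path, and use Eq.~\ref{eq:tilt}. For every Borel $f\ge0$ on $(a_0,t]$, we get
\begin{equation}\label{eq:eta}
\int f\,d\eta_x=\EE_x\int_{[t,T]\times(a_0,t]}f(\sigma)\,e_{t,v}(\sigma)\,L(dv,d\sigma).
\end{equation}

Now fix $a\le t$ and integrate the identity $1-e_{t,v}(\sigma)=\int_t^v\bar g(X_w,\sigma)e_{w,v}(\sigma)\,dw$ against $L$ over $[t,T]\times(a,t]$. We obtain
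\begin{align*}
\EE_xL\big([t,T]\times(a,t]\big)-h_1(x,a)
&=\int_t^T\EE_x\int_{[w,T]\times(a,t]}\bar g(X_w,\sigma)\,e_{w,v}(\sigma)\,L(dv,d\sigma)\,dw\\
&=\int_t^T\EE_x\int_{(a,t]}\bar g(X_w,\sigma)\,\eta_{X_w}(d\sigma)\,dw\\
&=\frac12\,\EE_x\int_t^T\big(g_1^2(X_w,a)-g_1^2(X_w,t)\big)dw.
\end{align*}
The first line uses Eq.~\ref{eq:eta} and Tonelli's theorem. The second uses the Markov property and Eq.~\ref{eq:eta} at $X_w$, and the third uses Eq.~\ref{eq:parts}. Finally,
\[
L\big([t,T]\times(a,t]\big)=\phi(X_T,a)-\phi(X_T,t)+\int_t^T\big(\ell(X_v,a)-\ell(X_v,t)\big)dv.
\]
All expectations are finite, and rearranging gives Eq.~\ref{eq:hjb} for $\mu=1$. \qed

\section{Proof of Lemma~\ref{lem:scan}}\label{app:scan}
Let the reminders be $(v_i,\sigma_i)$, $1\le i\le k$, in time order, and put $v_{k+1}=T$. For $a\le v_i$, let $f_i(a)$ be the number of posts caused by reminders $i,\dots,k$ when the latest post is $a$. Thus $f_{k+1}=0$, and
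\[
f_i(a)=\begin{cases}1+f_{i+1}(v_i),&a<\sigma_i,\\ f_{i+1}(a),&a\ge\sigma_i.\end{cases}
\]
We claim that, once the scan has processed $k,\dots,i$, we have $f_i(a)=c+\II(a<\sigma)$ on $[a_0,v_i]$ for some constant $c$. This holds for $i=k+1$, when $\sigma=a_0$. Suppose it holds for $i+1$.
\begin{itemize}
\item[1.] If $\sigma>v_i$, then $f_{i+1}=c+1$ on $[a_0,v_i]$. Hence $f_i(a)=c+1+\II(a<\sigma_i)$.
\item[2.] If $\sigma\le v_i$, then $f_{i+1}(v_i)=c$. Hence $f_i(a)=c+\II(a<\max\{\sigma,\sigma_i\})$.
\end{itemize}
These are the two updates in line 4, so the claim follows. At the end of the scan,
\[
N_t(a)-N_t(t)=\II(a<\sigma)-\II(t<\sigma)=\II(a<\sigma\le t).
\]
This equals one exactly when line 5 returns a date larger than $a$. \qed

\section{Proof of Lemma~\ref{lem:cont}}\label{app:cont}
Fix $\nu\in(0,1)$, a state $x$ with time $t$, and $a\le t$. Draw a path from $\tP_x$. On all of $(t,T]$, generate the reminders of level $\nu$, and add a \emph{forced} reminder $(v,v)$ at each tick $v$ of an independent clock of rate $\nu\Theta$. For $b\le v$, let $N_v(b)$ count the posts in $(v,T]$ of a broadcaster who has latest post $b$ at time $v$ and follows all these reminders. Put $\pi_\nu(x,a)=\tE_xN_t(a)$, where the expectation also covers the reminders. This is at most $\frac32\tE_xA_t<\infty$.

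Every broadcaster posts at the first forced reminder, and from then on all of them behave alike. Hence $N_t(a)-N_t(t)$ is the difference of the counts before that time. The reminders before that time are distributed as those in $\probe(\nu,x)$. Lemma~\ref{lem:scan} therefore gives
\begin{equation}\label{eq:p}
p_\nu(x,a)=\pi_\nu(x,a)-\pi_\nu(x,t).
\end{equation}

Keep $a$ fixed and let $v$ run from $t$ to $T$. The count $N_v(a)$ ends at zero. It can change only at a reminder $(v,\sigma)$ with $\sigma>a$, where its left limit is $1+N_v(v)$. Thus
\[
N_t(a)=\sum_{(v,\sigma):\,\sigma>a}\big(1+N_v(v)-N_v(a)\big).
\]
Each summand is $0$ or $1$ by Lemma~\ref{lem:scan} and depends only on later reminders. Given the path, the reminders form a marked Poisson process, and those with $\sigma>a$ have intensity $g_\nu(X_v,a)$. By Eq.~\ref{eq:mecke}, the Markov property, and Eq.~\ref{eq:p} at $X_v$,
\[
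\pi_\nu(x,a)=\tE_x\int_t^Tg_\nu(X_v,a)\big(1-p_\nu(X_v,a)\big)dv.
\]
By Eq.~\ref{eq:h}, $g_\nu$ is absolutely continuous in $\nu$, with derivative $\Theta(1-p_\nu)$ almost everywhere. Hence $\int_\mu^1g_\nu\,\Theta(1-p_\nu)\,d\nu=\frac12(g_1^2-g_\mu^2)$. Eq.~\ref{eq:tilt} and Tonelli's theorem now give
\[
\Theta(x)\int_\mu^1\pi_\nu(x,a)\,d\nu=\frac12\,\EE_x\int_t^T\big(g_1^2-g_\mu^2\big)(X_v,a)\,dv=W[g_\mu](x,a)-W[g_1](x,a).
\]
Subtract the same identity with $a=t$. By Eqs.~\ref{eq:h} and~\ref{eq:p}, the left side becomes $h_\mu(x,a)-h_1(x,a)$. By Lemma~\ref{lem:seed}, the right side becomes $W[g_\mu](x,a)-W[g_\mu](x,t)-h_1(x,a)$. This proves Eq.~\ref{eq:hjb}. \qed

\section{Proof of Theorem~\ref{thm:hawkes}}\label{app:hawkes}
The state $X_t$ consists of $t$ and the list of stories up to $t$. Write $|S|=\sum_iS_i$ and $\bar K(t)=\int_t^\infty K$. Define
\[
G(t)=(I-\Gamma)^{-1}\Big(\int_t^T\gamma_0(v)\,dv+\int_{(0,t]}\bar K(t-v)\,dS(v)\Big),\qquad Y(t)=B+\sum_i\big(S_i(t)+G_i(t)\big).
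\]
By stability, $(I-\Gamma)^{-1}=\sum_{k\ge0}\Gamma^k$ is nonnegative. Hence $G\ge0$ and $\beta_i\ge1$, and every rank is at most $Y$. Differentiating gives $dG=(I-\Gamma)^{-1}(\Gamma\,dS-\gamma\,dt)$, so
\begin{equation}\label{eq:mart}
d(S+G)=(I-\Gamma)^{-1}(dS-\gamma\,dt),\qquad dY=\sum_i\beta_i(dS_i-\gamma_i\,dt).
\end{equation}
In particular, $Y(t)\le Y(0)+\beta|S(t)|$, and $Y(0)\le B+\beta dBT$.

\xhdr{Moments}
Start from any state $x$, with time $t$, and stop at the $k$-th new story. The stopped $Y$ is a bounded martingale. Its quadratic variation is at most $\beta^2|S|\le\beta^2Y^*$, where $Y^*$ is its supremum. For $p\ge2$, the Burkholder--Davis--Gundy inequality bounds the $L^p$ norm of the supremum of a martingale started at zero by a constant $c_p$ times that of the square root of its quadratic variation. Thus $\|Y^*\|_p\le Y(t)+c_p\beta\|Y^*\|_p^{1/2}$, which implies
\begin{equation}\label{eq:mom}
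\|Y^*\|_p\le2Y(t)+c_p^2\beta^2.
\end{equation}
By monotone convergence, this also holds without stopping.

\xhdr{The envelope}
Set
\[
\Theta=c\Big(1+Y^2+\sum_i\beta_i^2G_i\Big),\qquad c=1+nB/q.
\]
By Eq.~\ref{eq:mart}, $d\Theta=c\big(2Y(t-)\,dY+\sum_i\beta_i^2\,d(S_i+G_i)\big)$, so $\Theta$ is a local martingale. Since $\Theta\le c(1+Y^2+\beta^2Y)$, Eq.~\ref{eq:mom} makes it a martingale with all moments finite. Also, $\Theta\ge cY$ and $\Theta\ge cY^2$. Hence $\ell\le nBY^2/2\le q\Theta^2/2$ and $\phi\le nY^2/2\le q\Theta/2$. Thus $\Theta$ is an envelope, and Theorem~\ref{thm:main} gives optimality.

\xhdr{The tilted law}
We can write $d\Theta=\Theta(t-)\sum_i\rho_i(t)(dS_i-\gamma_i\,dt)$, where $\rho_i(t)$ is the relative jump of $\Theta$ that a story of user $i$ at time $t$ would cause. Girsanov's theorem for point processes~\cite[Chapter VI]{bremaud} states that a density martingale of this form changes the intensities to $(1+\rho_i)\gamma_i$. Such a story adds $\beta_i$ to $Y$, and it adds to $G$ a nonnegative vector with sum $\beta_i-1$. Therefore
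\[
0\le\rho_i\le\frac{2\beta Y+\beta^3}{1+Y^2}\le2\beta^3,
\]
and the total tilted intensity is at most $3\beta^3dB(1+|S|)$.

\xhdr{Running time}
Below, polynomials may involve $n,d,T,B,\beta$ and $1/q$, and have degrees bounded by an absolute constant. The tilted intensities and $\Theta$ are bounded by a polynomial in the current $|S|$, and this bound is constant between stories. Hence paths and clocks can be generated exactly by thinning~\cite{ogata}.

Each candidate point takes time polynomial in $|S|$. This includes evaluating the rates, copying the state for a child and processing its answer. Lines 3--4 of \seed also take polynomial time, since the loss curves are step functions that jump only at $0$ and at story times. So the expected work of a call at $x$, excluding its children, is at most $\tE_xZ$ for a polynomial $Z$ in $|S(T)|$.

Both $\Theta(X_T)$ and $A_t$ are also bounded by polynomials in $|S(T)|$. By Lemma~\ref{lem:size} and Eq.~\ref{eq:mom}, the expected work of all calls is polynomial. The same bounds apply to the clocks along the real feeds. \qed

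\section{Proof of Proposition~\ref{prop:linear}}\label{app:linear}
(i) Rescale to $q=1$ and take $h=\sqrt s\,r$. Then $h^2/2=\ell$, so $h\le\Theta$ and $W[h](x,a)=\sqrt s\,\EE_xr(T,a)$. Since $r(T,a)-r(T,t)=r(t,a)$, Lemma~\ref{lem:verify} applies.

(ii) Let $q=T=1$ and $s_j=r_j^0=1$ for all $j$, and let no stories arrive. Posting with constant intensity $u$ until the first post costs
\[
\frac{n+u^2}{2u}(1-e^{-u})+\frac n2e^{-u}.
\]
The linear rule takes $u=n$ and pays at least $n/2$. Taking $u=\sqrt n$ costs at most $\sqrt n+1\le2\sqrt n$. This proves the claimed ratio.

For $n=1$, $\Theta=1$ is an envelope. Let $f(t)=\tanh\big(\frac{1-t}2+\operatorname{artanh}\frac12\big)$, so that $f(t)=\frac12+\frac12\int_t^1(1-f^2)\,dv$. Then $h=f(t)\II(a<0)$ satisfies the hypothesis of Lemma~\ref{lem:verify}. Since $f<1$, the linear rule is strictly suboptimal. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
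Rescale to $q=1$, let $w=T/m$, and call $[kw,(k+1)w)$ block $k$, for $0\le k<m$. The initial rank is one, and a story arrives at the start of each later block. In block $k$, the top-$1$ loss is then $s(t)\II(a<kw)$. The state is just the time, so a query reveals one value of $s$.

Split the second half of each block into $b=\lfloor\Theta^2w^2/64\rfloor$ equal cells. Since $\Theta w\ge8$, we have $b\ge1$ and $b\ge\Theta^2w^2/128$. Choose the blocks independently. With probability $1/2$, a block is \emph{quiet}, and $s=0$ on it. Otherwise, $s=\Theta^2/2$ on one uniformly chosen \emph{active} cell and $s=0$ on the rest of the block. A broadcaster who does not post in such a block loses
\[
\Delta=\frac{\Theta^2w}{4b}\ge\frac{16}w.
\]

The cost incurred in a block depends only on the posts and the intensity within it. Let $J_k^*$ be the infimum of its expectation for block $k$, on a given instance. Policies for different blocks can be concatenated, so $J^*=\sum_kJ_k^*$. For a quiet block, $J_k^*=0$. For any other block, using intensity $8/w$ in the first half, until the first post, shows that
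\[
J_k^*\le4/w+e^{-4}\Delta.
\]

On every instance, the algorithm's expected cost in block $k$ is at least $J_k^*$. Let $R_k$ be the excess and $Q_k$ the expected number of queries at times in block $k$, both averaged over the random instance. By assumption, $\sum_kR_k\le m/(200w)$. Suppose that $\sum_kQ_k\le mb/200$. Then some $k$ has $wR_k+Q_k/b\le1/100$.

Condition on this block being quiet. Then $\frac12\EE\int u^2dt\le1/(50w)$ over the block. By Cauchy--Schwarz, the expected number of posts in it is at most $1/5$. The expected number of queries in it is at most $b/50$.

Now choose a cell of block $k$ uniformly and independently, and run the algorithm again with that cell active, keeping the other blocks and the internal randomness unchanged. With probability at least $1-\frac15-\frac1{50}=0.78$, the quiet run neither posts in block $k$ nor queries that cell. On this event the two runs coincide, and the second one loses $\Delta$. Since $0.78-e^{-4}>3/4$,
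\[
R_k\ge\frac12\Big((0.78-e^{-4})\Delta-\frac4w\Big)\ge\frac4w,
\]
which contradicts $wR_k\le1/100$. Hence $\sum_kQ_k>mb/200\ge(\Theta T)^2/(25600\,m)$, and some instance attains at least this average. \qed

\end{document}
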